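# A SHORT PROOF OF THE KERNEL REPRESENTATION FOR THE ISOTONIC SMOOTHING SPLINE

Claude

*Autonomous unpublished manuscript*

**Running headline:** Kernel representation of a smooth monotone estimator.

*Abstract:* Monotone least squares regression with a penalty on the squared first derivative is studied. The design is equally spaced, the slope of the regression function is bounded away from zero, and the errors are independent and identically distributed with mean zero and an exponential moment. In this setting Pal and Woodroofe represented the estimator as a Laplace kernel estimator plus a remainder. A short, self-contained proof of their theorem is given, which uses neither the greatest convex minorant nor a Kiefer–Wolfowitz theorem. The effect of the constraint is bounded directly, on the stretches where the fit is flat. The proof gives a sharper boundary term and, for a twice differentiable regression function, asymptotic normality at interior points over the whole range of tuning parameters that they stated.

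*Key words and phrases:* Asymptotic normality, Cumulative residuals, Green's function, Isotonic regression, Smoothing spline.

## 1 Introduction

Growth curves and dose-response curves are often known to be increasing, and are usually believed to be smooth as well. The isotonic least squares estimator, for which see Robertson, Wright and Dykstra in [10], uses only the first piece of information. Mukerjee in [6] and Mammen in [5] combined it with kernel smoothing, and Tantiyaswasdikul and Woodroofe in [13] added a roughness penalty to the criterion. Pal and Woodroofe in [9] (called PW below) proved that the penalized estimator is close to a kernel estimator. Their Theorem 2 is the subject of this paper.

The proof in PW passes through the unpenalized estimator. By studying a recursion, they compare the cumulative fit with the greatest convex minorant of the cumulative sum diagram. They then compare the minorant with the diagram, using a theorem of the Kiefer–Wolfowitz type [4] from their separate paper [8]. Finally they solve a boundary value problem for the integrated estimator and differentiate the solution. Other theorems of the Kiefer–Wolfowitz type are due to Durot and Tocquet in [2] and Durot and Lopuhaä in [1]. Wang and Shen in [15] and Shen and Wang in [11] studied monotone P-splines, the latter through a uniform Lipschitz property of the coefficients and an approximating differential equation. Groeneboom and Jongbloed in [3] applied the penalty to a hazard estimator that is already monotone.

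Here we work only with the cumulative residuals of the penalized fit. The constraint enters the normal equations through their positive part, and wherever they are positive the fit is flat. In Section 2, this observation bounds the positive part by the maximum of a random walk with parabolic drift, a quantity free of the tuning parameter. In Section 3, we estimate that maximum and obtain the theorem by integration by parts. The only probabilistic facts quoted are the strong law of large numbers, the maximal inequality for non-negative supermartingales and, for the corollary, Lindeberg's theorem.

Several ingredients have precedents. Lemma 1 is the necessity half of the characterization in [13], and is proved again here. Green's functions are standard tools for splines, as in Silverman [12] and Nychka [7], and the one used below is that of PW. The use of the strong law to bound the end values is also taken from PW, who apply it to the unpenalized estimator. The two cases in Lemma 2 resemble the comparison of chord slopes in the proof of Lemma 2.1 of [1], which follows [2]. The simplification comes from making such a comparison on the penalized fit itself.

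## 2 The Monotone Smoothing Spline

Let $t_i=i/n$ for $0\le i\le n$, and suppose that
$$Y_i=\phi(t_i)+\epsilon_i,\qquad i=1,\dots,n.$$
Neither the function $\phi:[0,1]\to\mathbb R$ nor the error distribution depends on $n$. We assume the following throughout.

**(A1)** For some $\kappa>0$, $\phi(t)-\phi(s)\ge\kappa(t-s)$ whenever $0\le s\le t\le1$.

**(A2)** The $\epsilon_i$ are independent and identically distributed, with mean zero, variance $\sigma^2$, and a moment generating function that is finite near $0$.

PW work under these conditions too. They impose (A2) at the start of their Section 2, the lower bound on the slope at the end of that section, and equal spacing after their Lemma 3. They also take $\phi$ to be twice continuously differentiable, which our theorem does not require.

Write $\|\cdot\|$ for the supremum norm on $[0,1]$, and $x_+=\max(x,0)$. Unless otherwise indicated, integrals are over $[0,1]$ with respect to Lebesgue measure. Let $H$ be the space of absolutely continuous functions with derivative in $L^2[0,1]$, and $H^+$ the cone of its non-decreasing members. For $\alpha>0$, the estimator $\hat f$ minimizes
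$$\psi(f)=\frac1n\sum_{i=1}^n\{Y_i-f(t_i)\}^2+\alpha\int (f')^2$$
over $H^+$. It exists and is unique, because the quadratic part of $\psi$ is the square of a Hilbert norm on $H$, and $H^+$ is closed and convex.

### 2.1 Characterization by the residuals

Define the cumulative residuals
$$D(s)=\frac1n\sum_{1\le i\le ns}\{Y_i-\hat f(t_i)\},\qquad D_k=D(t_k).$$
Thus $D_0=0$ and $D=D_k$ on $[t_k,t_{k+1})$. Since $h(t_i)=h(1)-\int_{t_i}^1h'$, every $h\in H$ satisfies
$$\frac1n\sum_{i=1}^n\{Y_i-\hat f(t_i)\}h(t_i)=D_nh(1)-\int Dh'.\tag{1}$$

**Lemma 1.** *We have $D_n=0$ and $\alpha\hat f'=D_+-D$ almost everywhere.*

*Proof:* If $\hat f+h\in H^+$, the right derivative of $u\mapsto\psi(\hat f+uh)$ at $0$ is non-negative. By (1), this says that
$$\int(\alpha\hat f'+D)h'\ge D_nh(1).$$
The choices $h=\pm1$ give $D_n=0$. Next choose $h$ with $\alpha h'=D_+-D-\alpha\hat f'$, which is allowed because $\alpha(\hat f+h)'=D_+-D\ge0$. The inequality becomes $\int(D_+-\alpha h')h'\ge0$. But $D_+h'=-D_+\hat f'\le0$, so $h'=0$ almost everywhere. $\square$

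### 2.2 Flat stretches of the estimator

Let $S_0=0$ and $S_j=\epsilon_1+\dots+\epsilon_j$. For $0\le k\le n$, put
$$W_k=\max_{0\le j\le n}\Big\{\frac{S_k-S_j}{n}-\frac\kappa2(t_k-t_j)^2\Big\},\qquad Z_n=\max_{1\le m\le n}\frac{\max(|S_m|,\,|S_n-S_{n-m}|)}{m}.$$
These variables do not involve $\alpha$. The next lemma is the main step, and it is deterministic.

**Lemma 2.** *For every $\alpha>0$,*
$$(D_k)_+\le W_k\quad(0\le k\le n),\qquad\text{and}\qquad\|\hat f\|\le\|\phi\|+Z_n.$$

*Proof:* The set $\{k:D_k\le0\}$ contains $0$ and $n$. Let $a<b$ be consecutive members of it. By Lemma 1, $\hat f'$ vanishes where $D\ge0$, so the values $\hat f(t_i)$ with $a<i\le b$ all equal one number $c$. As $D_a\le0$ and $D_b\le0$,
$$nD_k\le\sum_{a<i\le k}(Y_i-c)\qquad\text{and}\qquad nD_k\le\sum_{k<i\le b}(c-Y_i)\qquad(a\le k\le b).\tag{2}$$

Since $W_k\ge0$, the first assertion needs proof only when $D_k>0$. Then $a<k<b$ for one such pair. Let $x=(k+\frac12)/n$. If $c\ge\phi(x)$, then (A1) gives $Y_i-c\le\epsilon_i-\kappa(x-t_i)$ for $i\le k$, and the first inequality in (2) yields
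$$nD_k\le S_k-S_a-\frac{\kappa(k-a)^2}{2n}\le nW_k.$$
If $c<\phi(x)$, then $c-Y_i\le-\epsilon_i-\kappa(t_i-x)$ for $i>k$, and the second inequality yields
$$nD_k\le S_k-S_b-\frac{\kappa(b-k)^2}{2n}\le nW_k.$$

For the other assertion, apply (2) to the first pair with $k=a=0$, and to the last pair with $k=b=n$. Since $D_0=D_n=0$, we get
$$\hat f(0)=\hat f(t_1)\ge\frac1b\sum_{i\le b}Y_i\ge-\|\phi\|-Z_n,\qquad \hat f(1)\le\frac1{n-a}\sum_{i>a}Y_i\le\|\phi\|+Z_n.$$
This suffices, because $\hat f$ is non-decreasing. $\square$

## 3 Asymptotic behavior of the estimator

We first find the sizes of the two bounds in Lemma 2. We use Ville's inequality [14]: a non-negative supermartingale that starts at $1$ ever exceeds a level $y>0$ with probability at most $1/y$.

**Lemma 3.** *As $n\to\infty$,*
$$Z_n=O_P(1),\qquad\max_kW_k=O_P\Big(\Big(\frac{\log n}{n}\Big)^{2/3}\Big),\qquad\max_kEW_k=O(n^{-2/3}).$$

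*Proof:* For an infinite sequence of errors, $\sup_m|S_m|/m$ is almost surely finite by the strong law. Reversing the order of $\epsilon_1,\dots,\epsilon_n$ preserves their joint distribution, so $Z_n=O_P(1)$.

By (A2), there are $v,\lambda_0>0$ such that $Ee^{\pm\lambda\epsilon_1}\le e^{v\lambda^2}$ for $0<\lambda\le\lambda_0$. For such $\lambda$,
$$X_j=\exp\{\lambda(S_k-S_j)-v\lambda^2|k-j|\}$$
is a supermartingale starting at $1$ as $j$ moves away from $k$ in either direction. Let $A=v^2/(2\kappa)$, so that $\kappa u^2/2\ge v\lambda|u|-A\lambda^2$ for all real $u$. Then $W_k\le A\lambda^2+(n\lambda)^{-1}\max_j\log X_j$, and hence
$$P(W_k>A\lambda^2+x)\le2e^{-n\lambda x},\qquad x\ge0.\tag{3}$$
For large $n$, take $\lambda=(\log n/n)^{1/3}$ and $x=2\lambda^2$. The right side of (3) is then $2n^{-2}$, and summing over $k$ gives the second assertion. Integrating (3) over $x$ gives $EW_k\le A\lambda^2+2/(n\lambda)$, and the choice $\lambda=n^{-1/3}$ gives the third. $\square$

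### 3.1 The Green's function and the representation

Let $\beta=1/\sqrt\alpha$. For a given $t\in[0,1]$, write
$$K(s)=\frac\beta2e^{-\beta|t-s|},\qquad Bh=\frac12\big\{e^{-\beta t}h(0)+e^{-\beta(1-t)}h(1)\big\}.$$
Then $K\in H$, $\|K\|=\beta/2$ and $\int|K'|\le\beta$. On either side of $t$ we have $\alpha K''=K$ and $\alpha K'(s)=\frac12\operatorname{sgn}(t-s)e^{-\beta|t-s|}$. Integrating $(\alpha K'h)'$ over $(0,t)$ and $(t,1)$ therefore gives
$$h(t)=\int Kh+\alpha\int K'h'+Bh,\qquad h\in H.\tag{4}$$

As in PW, the centering function $\tau_\alpha$ is the unique minimizer over $H$ of $\int(\tau-\phi)^2+\alpha\int(\tau')^2$. Truncation at $\pm\|\phi\|$ does not increase this criterion, so $\|\tau_\alpha\|\le\|\phi\|$. The derivative of the criterion at $\tau_\alpha$ in the direction $K$ vanishes, that is, $\int K\tau_\alpha+\alpha\int K'\tau_\alpha'=\int K\phi$. By (4),
$$\tau_\alpha(t)=\int K\phi+B\tau_\alpha.\tag{5}$$

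Finally, let
$$U_\alpha(t)=\frac{\beta}{2n}\sum_{i=1}^ne^{-\beta|t-t_i|}\epsilon_i,\qquad M_n=2\|\phi\|+Z_n.$$

**Theorem 1.** *Let $t_i=i/n$, and assume (A1) and (A2). For all $n$, all $\alpha>0$ and all $t\in[0,1]$,*
$$|\hat f(t)-\tau_\alpha(t)-U_\alpha(t)|\le\beta\Big(\max_kW_k+\frac{2M_n}{n}\Big)+M_ne^{-\beta\min(t,1-t)}.\tag{6}$$
*Consequently, uniformly in $\alpha>0$ and $t\in[0,1]$,*
$$\hat f(t)=\tau_\alpha(t)+\frac{\beta}{2n}\sum_{i=1}^ne^{-\beta|t-t_i|}\epsilon_i+\beta\,O_P\Big(\Big(\frac{\log n}{n}\Big)^{2/3}\Big)+e^{-\beta\min(t,1-t)}O_P(1).\tag{7}$$

*Proof:* Let $\omega$ put mass $1/n$ at each of $t_1,\dots,t_n$. By Lemma 1, and by (1) with $h=K$,
$$\alpha\int K'\hat f'=\int K'D_+-\int K'D=\int K'D_++U_\alpha(t)+\int K(\phi-\hat f)\,d\omega.$$
Substituting this in (4), with $h=\hat f$, gives the exact identity
$$\hat f(t)=\int K\phi+U_\alpha(t)+\int K'D_++Q+B\hat f,\tag{8}$$
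where $Q=\int K(\hat f-\phi)-\int K(\hat f-\phi)\,d\omega$ is the error of a Riemann sum.

For any function $u$ of finite total variation $V(u)$,
$$\Big|\int u-\int u\,d\omega\Big|\le\sum_{i=1}^n\int_{t_{i-1}}^{t_i}|u(s)-u(t_i)|\,ds\le\frac{V(u)}n.\tag{9}$$
Both $\hat f$ and $\phi$ are monotone, so Lemma 2 gives $\|\hat f-\phi\|\le M_n$ and $V(\hat f-\phi)\le2M_n$. Hence
$$|Q|\le\frac{V(K)\,M_n+2\|K\|M_n}{n}\le\frac{2\beta M_n}n.$$
Also by Lemma 2,
$$\Big|\int K'D_+\Big|\le\beta\max_kW_k,\qquad|B(\hat f-\tau_\alpha)|\le M_ne^{-\beta\min(t,1-t)}.$$
Subtracting (5) from (8) now proves (6), and Lemma 3 turns (6) into (7). $\square$

*Remark:* Theorem 2 of PW is (7) with the remainder
$$\beta\,O_P(n^{-2/3}\log n)+e^{-\beta t(1-t)}O_P(\beta).$$
Since $\min(t,1-t)\ge t(1-t)$, it follows from (7) uniformly in $\beta\ge1$, the range in which PW bound their boundary coefficients. Any other fixed positive lower bound on $\beta$ would serve. Their form of the remainder cannot be uniform over all $\beta>0$. Indeed, if $n$ is fixed and $\beta\to0$, the penalty forces $\hat f$ and $\tau_\alpha$ to the constants $n^{-1}\sum Y_i$ and $\int\phi$, which in general differ, while $U_\alpha$ and that remainder tend to zero. The form (7) needs no restriction.

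PW also use $\int K\phi$ in place of $\tau_\alpha(t)$. By (8), both (6) and (7) hold with that centering as well.

**Corollary 1.** *In addition to the assumptions of Theorem 1, let $\phi$ be twice differentiable at a fixed $t\in(0,1)$. Let $\alpha=\alpha_n$ be non-random, with $\alpha n^{2/3}\to\infty$ and $\alpha n^{2/5}\to L\in[0,\infty)$. Then*
$$\sqrt{\frac n\beta}\,\{\hat f(t)-\phi(t)\}\Rightarrow N\Big[L^{5/4}\phi''(t),\frac{\sigma^2}4\Big].$$

*Proof:* We multiply (8) by $\sqrt{n/\beta}$ and examine its terms. The assumptions give $\beta=o(n^{1/3})$ and $\liminf\beta n^{-1/5}>0$. By Lemmas 2 and 3,
$$\sqrt{\frac n\beta}\;E\Big|\int K'D_+\Big|\le\sqrt{n\beta}\,\max_kEW_k=O\big((\beta n^{-1/3})^{1/2}\big)\to0.$$
The terms $Q=O_P(\beta/n)$ and $B\hat f=O_P(e^{-\beta\min(t,1-t)})$ are also negligible on this scale.

For the bias, write $\phi(t+y)=\phi(t)+\phi'(t)y+r(y)y^2$, where $r$ is bounded and $r(y)\to\phi''(t)/2$ as $y\to0$. The density $\frac12e^{-|u|}$ has mean $0$, variance $2$ and exponential tails. So, by dominated convergence,
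$$\int K\phi=\frac12\int_{-\beta t}^{\beta(1-t)}e^{-|u|}\phi(t+u/\beta)\,du=\phi(t)+\alpha\phi''(t)+o(\alpha).$$
Moreover, $\alpha\sqrt{n/\beta}=(\alpha n^{2/5})^{5/4}\to L^{5/4}$.

Finally, $\sqrt{n/\beta}\,U_\alpha(t)=\sum w_i\epsilon_i$ with $w_i=K(t_i)/\sqrt{n\beta}$. Here $\max_iw_i^2\le\beta/(4n)\to0$ and, by (9),
$$\sum_{i=1}^nw_i^2=\frac1\beta\int K^2+O\Big(\frac\beta n\Big)\to\frac14.$$
The errors are identically distributed with finite variance, so Lindeberg's theorem gives $\sum w_i\epsilon_i\Rightarrow N[0,\sigma^2/4]$. $\square$

*Remark:* This covers the range of $\alpha$ stated in Corollary 1 of PW. The uniform remainder in (7) would by itself give the conclusion only when $\alpha n^{2/3}/(\log n)^{8/3}\to\infty$. The bound on $EW_k$ removes the logarithm. The corresponding difference between uniform and pointwise rates is known for the convex minorant; see Theorems 2.2 and 2.6 of [1].

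*Remark:* Condition (A1) cannot be replaced by monotonicity alone. Take $\phi=0$, standard normal errors and $\beta=n^{1/5}$. The representation, with either form of the remainder, would give $\sqrt{n/\beta}\,\{\hat f(2/3)-\hat f(1/3)\}\Rightarrow N[0,1/2]$. That is impossible, since the left side is non-negative.
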